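# The critical amount of relaxation in greedy approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy algorithms with prescribed relaxation parameters $r_k=c/k+O(k^{-2})$ in a Hilbert space, with exact greedy steps. Without relaxation they reduce to the Pure Greedy Algorithm, whose exponent of convergence on the convex hull of a dictionary is $\alpha=0.1827\ldots$. For $c=2$ they are known to have the optimal exponent $1/2$. We find the exact order of the error for every $c$, in the worst case over dictionaries, elements of the convex hull, and ways of breaking ties. There is a phase transition at $c_*=1/2-\alpha=0.3172\ldots$: the error is of order $m^{-\alpha-c}$ below $c_*$, of order $m^{-1/2}\ln m$ at $c_*$, and of order $m^{-1/2}$ above $c_*$. The $K$-functional estimate of Barron, Cohen, Dahmen and DeVore holds if and only if $c>c_*$.

## 1. Introduction

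Throughout, $H$ is a real Hilbert space. A *dictionary* is a symmetric set $\mathcal D$ of unit vectors whose linear span is dense in $H$. Its closed convex hull is $A_1(\mathcal D)$, and $\|\cdot\|_{A_1}$ is the gauge of this set. We write
$$\|h\|_{\mathcal D}:=\sup_{g\in\mathcal D}\langle h,g\rangle,\qquad K(f,u):=\inf_{g\in H}\big(\|f-g\|+u\|g\|_{A_1}\big).$$
Thus $|\langle h,g\rangle|\le\|h\|_{\mathcal D}\|g\|_{A_1}$.

Fix a sequence $\mathbf r=\{r_k\}_{k\ge1}$ in $[0,1)$. We consider the Hilbert space forms of two algorithms from Temlyakov's paper [T1]. The first is taken with weakness parameter $t=1$.

**Greedy Algorithm with Weakness and Relaxation (GAWR).** Start with $f_0:=f$ and $G_0:=0$. Iteration $m\ge1$ has three steps.

1). Choose $\varphi_m\in\mathcal D$ maximizing $\langle f_{m-1},g\rangle$ over $g\in\mathcal D$.

2). Set $G_m:=(1-r_m)G_{m-1}+\lambda_m\varphi_m$, where $\lambda_m\ge0$ makes $\|f-G_m\|$ smallest.

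3). Set $f_m:=f-G_m$.

**$X$-Greedy Algorithm with Relaxation (XGAR).** Here $\varphi_m$ maximizes $\langle f-(1-r_m)G_{m-1},g\rangle$ over $g\in\mathcal D$. Steps 2 and 3 are unchanged. This is the algorithm of [BCDD].

A *realization* is any infinite sequence of iterations obeying these rules. In particular, the maxima are assumed to be attained, and ties may be broken arbitrarily.

For $\mathbf r=0$ both algorithms are the Pure Greedy Algorithm (PGA), also called matching pursuit. To describe its rate, let $\xi$ be the root in $(1/e,1)$ of
$$\xi^{\xi/(1+\xi)}+\xi^2=1. \tag{1.1}$$
The left side increases on this interval, and substitution shows that $0.46<\xi<0.47$. Put
$$c_*:=\frac{\xi}{1+\xi}=0.3172\ldots,\qquad \alpha:=\frac12-c_*=0.1827\ldots.$$
Sil'nichenko [S] proved that the PGA converges on $A_1(\mathcal D)$ with exponent $\alpha$. Klusowski and Siegel [KS] proved that no larger exponent is possible. On the other hand, relaxation of size about $2/k$ gives the optimal exponent $1/2$, and even
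$$\|f_m\|\le C\,K(f,m^{-1/2})\qquad\text{for all } f\in H \tag{1.2}$$
(see [BCDD], [T1]). We determine how much relaxation this requires, and what happens when there is less.

We say that $\mathbf r$ has *strength* $c>0$ if
$$0<r_k<1,\qquad r_k=c/k+O(k^{-2}).$$
Strength $0$ means $\mathbf r=0$. The basic example is $r_k=c/(k+c)$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\mathbf r$, but not on $H$, $\mathcal D$, $f$ or $m$.

**Theorem 1.1.** *Let $\mathbf r$ have strength $c\ge0$, and put*
$$E_m(c):=\begin{cases} m^{-\alpha-c}, & 0\le c<c_*,\\ m^{-1/2}\ln(m+1), & c=c_*,\\ m^{-1/2}, & c>c_*.\end{cases}$$
*The following statements hold for the GAWR and for the XGAR.*

*(a) For every dictionary, every $f\in A_1(\mathcal D)$ and every realization, $\|f_m\|\lesssim E_m(c)$.*

*(b) There are a dictionary in a separable Hilbert space, an element $f\in A_1(\mathcal D)$ and a realization such that $\|f_m\|\gtrsim E_m(c)$ for all $m\ge1$.*

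So relaxation of strength $c$ adds exactly $c$ to the exponent of the PGA, until the exponent reaches $1/2$. The second theorem concerns arbitrary elements of $H$.

**Theorem 1.2.** *Let $\mathbf r$ have strength $c\ge0$ and let $0<\beta\le1/2$. If $\beta<\alpha+c$, then for every dictionary, every $f\in H$ and every realization of the GAWR or the XGAR,*
$$\|f_m\|\le C(\mathbf r,\beta)\max_{1\le k\le m}(k/m)^\beta K(f,k^{-1/2}). \tag{1.3}$$
*This statement is false if $\beta>\alpha+c$. The estimate (1.2) holds for all dictionaries and all realizations if and only if $c>c_*$.*

**Remark 1.1.** Let $0<\theta\le1$ and consider the interpolation class defined by $K(f,u)=O(u^\theta)$. Both algorithms guarantee the rate $O(m^{-\theta/2})$ on this class when $\theta<2(\alpha+c)$. By Theorem 1.1(b), they do not when $\theta>2(\alpha+c)$.

The upper estimates are proved in Section 2. Section 3 constructs an extremal trajectory of the PGA. In Section 4 we make the relaxed algorithms run copies of this trajectory, which gives the lower estimates. Section 5 discusses earlier work.

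## 2. Rate of convergence of the GAWR and the XGAR

It is convenient to rescale the residuals. Put
$$I_n:=\prod_{k=1}^n(1-r_k)^{-1},\qquad \iota_n:=I_n-I_{n-1}=r_nI_n,\qquad h_n:=I_nf_n,\qquad \ell_n:=I_n\lambda_n,$$
with $I_0=1$. Then $I_n\asymp(n+1)^c$. Also $\iota_n\asymp n^{c-1}$ if $c>0$, and $\iota_n=0$ if $c=0$. Both algorithms take the form
$$h_n=h_{n-1}+\iota_nf-\ell_n\varphi_n,\qquad \ell_n=\max\big(0,\langle h_{n-1}+\iota_nf,\varphi_n\rangle\big). \tag{2.1}$$
Either selection rule gives
$$\|h_n\|^2=\|h_{n-1}+\iota_nf\|^2-\ell_n^2,\qquad \|h_{n-1}\|_{\mathcal D}\le\ell_n+\iota_n\|f\|. \tag{2.2}$$
Comparison with $\lambda_n=0$ shows that $\|f_n\|\le(1-r_n)\|f_{n-1}\|+r_n\|f\|$. Hence $\|f_n\|\le\|f\|$.

For $c>1/2$ the one-step argument of [BCDD] and [T1] is enough.

**Proposition 2.1.** *If $c>1/2$, then (1.2) holds for both algorithms.*

*Proof.* Let $\|f-g\|\le\varepsilon$ and $\|g\|_{A_1}\le A$. By (2.2),
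$$\begin{aligned}\|h_n\|^2&\le\|h_{n-1}\|^2+2\iota_n\varepsilon\|h_{n-1}\|+2\iota_nA(\ell_n+\iota_n\|f\|)+\iota_n^2\|f\|^2-\ell_n^2\\&\le(\|h_{n-1}\|+\iota_n\varepsilon)^2+\iota_n^2(A+\|f\|)^2.\end{aligned}$$
Induction gives
$$\|h_m\|\le\varepsilon I_m+(A+\|f\|)\Big(1+\sum_{n\le m}\iota_n^2\Big)^{1/2}.$$
Divide by $I_m$, and use $\|f\|\le A+\varepsilon$ and $\sum_{n\le m}\iota_n^2\lesssim m^{2c-1}$. $\square$

For smaller $c$ we compare the residuals at two distant times. We use the notation
$$p:=1-c_*=\frac12+\alpha=\frac1{1+\xi},\qquad \gamma:=\frac1\xi-1,\qquad y:=\frac1{1-\xi^2}.$$
Then $c_*=1/(2+\gamma)$ and $1<y<2$. Equation (1.1) says that $y^{2+\gamma}=1/\xi$. Hence $y^{-1-\gamma}=\xi y$ and $y-1=\xi^2y$, which give
$$\gamma(y-1)+\gamma y^{-1-\gamma}=1, \tag{2.3}$$
$$(y-1)-y^{-1-\gamma}(y^\gamma-1)=\frac{\xi}{1-\xi}-(1-\xi^2)>0. \tag{2.4}$$

**Lemma 2.1.** *Let $d_1\ge d_2\ge\dots>0$ have infinite sum. Let $w_n\ge d_n$, $b_0:=d_1$ and $b_n:=b_{n-1}+w_n$. Suppose that $a_n\ge0$, $a_0\le b_0^2$, and that for some $\Lambda\ge1$*
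$$a_n\le a_{n-1}-w_n^2+\Lambda d_nw_n\qquad(n\ge1), \tag{2.5}$$
$$a_k\le w_{k+1}(b_n-b_k)+w_{n+1}b_k+\Lambda d_{k+1}b_n\qquad(0\le k\le n). \tag{2.6}$$
*Then*
$$a_m^{1/2}\le C(\Lambda)\,m^{-\alpha}\sum_{k=1}^md_kk^{-c_*}.$$

*Proof.* By homogeneity we may assume $d_1=1$. Constants in this proof depend only on $\Lambda$.

**I.** We use $b$ as the time variable. Let $a(b)$, $b\ge1$, be the piecewise linear function with $a(b_n)=a_n$. On $[b_{n-1},b_n)$ put $w(b):=w_n$ and $d(b):=d_n$. Then (2.5) reads
$$w(b)\le-a'(b)+\Lambda d(b)\quad\text{a.e.} \tag{2.7}$$
Let $b\in[b_k,b_{k+1})$ and $yb\in[b_n,b_{n+1})$. We have $a(b)\le a_k-(b-b_k)(w_{k+1}-\Lambda d_{k+1})$, so (2.6) gives
$$a(b)\le b\big((y-1)w(b)+w(yb)+3\Lambda d(b)\big).$$
Put $U(b):=(y-1)a(b)+a(yb)/y$. By (2.7) and the monotonicity of $d$,
$$a(b)+bU'(b)\le Cb\,d(b)\quad\text{a.e.}$$
Consider the locally Lipschitz function
$$V(b):=b^\gamma U(b)-\gamma y^{-1-\gamma}\int_b^{yb}z^{\gamma-1}a(z)\,dz.$$
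By (2.3),
$$V'(b)=b^{\gamma-1}\big(a(b)+bU'(b)\big)\le Cb^\gamma d(b).$$
On $[b,yb]$ we have $a(z)\le a(b)+\Lambda b\,d(b)$. Therefore $V(1)\le C$, and by (2.4)
$$V(b)\ge C^{-1}b^\gamma a(b)-Cb^{\gamma+1}d(b).$$
Put $Z(b):=1+\int_1^bz^\gamma d(z)\,dz$. Since $d$ is nonincreasing and $d\le1$, we have $b^{\gamma+1}d(b)\le(\gamma+1)Z(b)$. It follows that
$$b^\gamma a(b)\lesssim Z(b). \tag{2.8}$$

**II.** Next we estimate $b_m$. By (2.7), integration by parts and (2.8),
$$\int_1^bz^{\gamma+1}w(z)\,dz\le a(1)+(\gamma+1)\int_1^bz^\gamma a(z)\,dz+\Lambda bZ(b)\lesssim bZ(b).$$
For $n\ge1$ we have $\int_1^{b_n}dz/w(z)=n$ and $b_n\ge2$. The Cauchy–Schwarz inequality, applied to $\int_1^{b_n}z^{(\gamma+1)/2}dz$, now gives
$$b_n^{2+\gamma}\lesssim nZ(b_n). \tag{2.9}$$
Split the integral defining $Z(b_m)$ according to dyadic blocks of the index $n$. Since $(1+\gamma)/(2+\gamma)=p$, we obtain
$$Z(b_m)\le1+\sum_{2^i\le m}d_{2^i}\,b_{\min(2^{i+1},m)}^{1+\gamma}\lesssim Z(b_m)^p\sum_{2^i\le m}2^{ip}d_{2^i}\lesssim Z(b_m)^p\sum_{k\le m}d_kk^{-c_*}.$$
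This bounds $Z(b_m)^{c_*}$. Substitution in (2.9) yields
$$b_m\lesssim B:=m^{c_*}\sum_{k\le m}d_kk^{-c_*}.$$

**III.** The case $m=1$ follows from (2.5), so let $m\ge2$ and $m/2<n\le m$. Then $d_n\le B/n\le2B/m$. Taking both indices in (2.6) equal to $n-1$ gives $a_{n-1}\lesssim w_nB$. Also, (2.5) implies $a_n\le a_{n-1}-w_n^2/2+\Lambda^2d_n^2/2$. For a suitable $C$, the numbers $u_n:=a_n/(CB^2)$ therefore satisfy
$$u_n\le u_{n-1}-u_{n-1}^2+m^{-2}.$$
Put $\tilde u_n:=(u_n-1/m)_+$. Then $\tilde u_n\le(\tilde u_{n-1}-\tilde u_{n-1}^2)_+$. So $1/\tilde u_n$ grows by at least $1$ at each step, as long as $\tilde u_n>0$. Hence $u_m\le3/m$, that is, $a_m^{1/2}\lesssim Bm^{-1/2}$. $\square$

*Proof of Theorem 1.1(a) and of (1.3).* By Proposition 2.1 we may assume $c\le1/2$. We use a nondecreasing sequence $\omega_n>0$, with $\omega_n/\sqrt n$ nonincreasing, and elements $g^{(n)}$ such that
$$\|g^{(n)}\|_{A_1}\le\omega_n,\qquad\varepsilon_n:=\|f-g^{(n)}\|\le\omega_n/\sqrt n. \tag{2.10}$$
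These will be specified below. Note that $\|f\|\le2\omega_1$, and that
$$|\langle h,f\rangle|\le\omega_n\|h\|_{\mathcal D}+\varepsilon_n\|h\|\qquad(h\in H). \tag{2.11}$$

For a parameter $R$ put
$$d_n:=Rn^{c-1}\omega_n,\qquad w_n:=\ell_n+d_n,\qquad a_n:=\|h_n\|^2,$$
and define $b_n$ as in Lemma 2.1. The sequence $d_n$ is nonincreasing because $c\le1/2$, and its sum is infinite. Moreover,
$$b_k\ge d_1+\sum_{i\le k}d_i\gtrsim RI_k\omega_{k+1}. \tag{2.12}$$
Hence there is $R_0=R_0(\mathbf r)\ge2$ such that, for all $R\ge R_0$,
$$2\omega_n\iota_n\le d_n,\qquad I_k\omega_{k+1}+\sum_{i\le k}\ell_i\le b_k.$$
For such $R$ we have $a_0\le b_0^2$, and (2.2) gives $\|h_{n-1}\|_{\mathcal D}\le w_n$. By (2.2) and (2.11),
$$a_n\le a_{n-1}-w_n^2+3d_nw_n+2\iota_n\varepsilon_nI_{n-1}\|f_{n-1}\|. \tag{2.13}$$

For $k\le n$ write $a_k=\langle h_k,h_k-h_n\rangle+\langle h_n,h_k\rangle$. In the second argument of each inner product substitute
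$$h_k-h_n=\sum_{k<i\le n}(\ell_i\varphi_i-\iota_if),\qquad h_k=I_kf-\sum_{i\le k}\ell_i\varphi_i.$$
Using (2.11) with index $k+1$, we get
$$a_k\le w_{k+1}(b_n-b_k)+w_{n+1}b_k+\varepsilon_{k+1}I_kI_n(\|f_k\|+\|f_n\|). \tag{2.14}$$
Suppose that the last terms in (2.13) and (2.14) are $O(d_nw_n)$ and $O(d_{k+1}b_n)$, respectively. Then Lemma 2.1 gives
$$\|f_m\|\lesssim R\,m^{-\alpha-c}\sum_{k\le m}k^{c-c_*-1}\omega_k. \tag{2.15}$$

If $f\in A_1(\mathcal D)$, take $\omega_n=1$, $g^{(n)}=f$ and $R=R_0$. The two terms vanish, and (2.15) is Theorem 1.1(a).

To prove (1.3), fix $\varepsilon>0$ and take
$$\omega_n:=\sqrt n\Big(\varepsilon+\max_{k\le n}(k/n)^\beta K(f,k^{-1/2})\Big).$$
Then $\omega_n/\sqrt n$ is nonincreasing, $n^{\beta-1/2}\omega_n$ is nondecreasing, and elements satisfying (2.10) exist. Put
$$M:=\sup_{n\ge0}\frac{\|f_n\|\sqrt{n+1}}{\omega_{n+1}}\le\frac{\|f\|}{\varepsilon},\qquad R:=\max(R_0,\sqrt M).$$
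The last term of (2.13) is $\lesssim Mn^{2c-2}\omega_n^2\le d_nw_n$. By (2.12), the last term of (2.14) is at most
$$2MI_kI_n\,\frac{\omega_{k+1}^2}{k+1}\lesssim d_{k+1}b_n.$$
So (2.15) holds, with a constant independent of $M$ and $\varepsilon$.

We have $\omega_k\le(k/m)^{1/2-\beta}\omega_m$ for $k\le m$. Since $\beta<\alpha+c$, the sum in (2.15) is at most $C(c,\beta)m^{c-c_*}\omega_m$. Thus $\|f_m\|\le CR\,\omega_m/\sqrt m$, and so $M\le C\max(R_0,\sqrt M)$. Therefore $M\le C(\mathbf r,\beta)$. Letting $\varepsilon\to0$ proves (1.3). $\square$

## 3. A lower estimate for the PGA

To detect the logarithm at $c=c_*$, we need a trajectory of the PGA with no loss in the exponent. We also need to control the inner products of its residuals. Put $\mu_k:=k^{-p}$.

**Theorem 3.1.** *There are an integer $N$, a constant $C_1\ge1$ and unit vectors $\psi_k$, $k>N$, in a separable Hilbert space such that the series $v_n:=\sum_{k>n}\mu_k\psi_k$ converge for $n\ge N$, and*
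$$\langle v_n,\psi_{n+1}\rangle=\mu_{n+1}=\max_{k>N}|\langle v_n,\psi_k\rangle|, \tag{3.1}$$
$$\|v_n\|^2=\sum_{k>n}\mu_k^2\asymp n^{-2\alpha}, \tag{3.2}$$
$$0\le\langle v_k,v_n\rangle\le C_1\|v_k\|^2\,\frac{\mu_{n+1}}{\mu_{k+1}}\qquad(N\le k\le n). \tag{3.3}$$

We write down the Gram matrix of the $\psi_k$. Put
$$s_n:=\sum_{k\le n}\mu_k,\qquad\delta_k:=1-\frac{\mu_{k+1}}{\mu_k},\qquad F(k,n):=\min\big(\delta_k(s_n-s_k),\,\mu_{n+1}\big)\quad(1\le k\le n).$$
The sequence $\delta_k$ is decreasing, with $\delta_k\le p/k$ and $\delta_k=p/k+O(k^{-2})$. Define a symmetric matrix by
$$\Gamma_{kk}:=1,\qquad\Gamma_{kj}=\Gamma_{jk}:=\frac{F(k,j)-F(k,j-1)}{\mu_j}\quad(k<j).$$
An increment of the minimum of two sequences lies between their increments. Hence
$$-\delta_j\le\Gamma_{kj}\le\delta_k\qquad(k<j). \tag{3.4}$$

Uniformly for $n/5\le k\le n$,
$$\frac{\delta_k(s_n-s_k)}{\mu_{n+1}}=\chi(k/n)+O(1/n),\qquad\chi(x):=\frac{1-x^{c_*}}{\xi x}. \tag{3.5}$$
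The function $\chi$ is strictly decreasing, and $\chi(\xi)=1$ by (1.1). The left side of (3.5) decreases in $k$. So for large $n$,
$$F(k,n)=\mu_{n+1}\qquad(k\le n/4). \tag{3.6}$$

**Lemma 3.1.** *For all large $N$, the matrix $(\Gamma_{kj})_{k,j>N}$ is bounded and positive definite on $\ell_2$.*

*Proof.* Consider the symmetric kernel on $(0,\infty)^2$ given for $x<z$ by
$$Q(x,z):=\begin{cases}p/x,&x>\xi z,\\-p/z,&x\le\xi z.\end{cases}$$
The map $\phi(x)\mapsto e^{u/2}\phi(e^u)$ is unitary from $L_2(0,\infty)$ onto $L_2(\mathbb R)$. It turns $Q$ into convolution with the function $q$ equal to $pe^{|u|/2}$ for $|u|<L$ and to $-pe^{-|u|/2}$ for $|u|>L$. Here $L:=\ln(1/\xi)\in(0.755,0.777)$.

The Fourier transform of $q$ is even, and
$$\frac{\hat q(t)}{2p}=\int_0^L2\cosh(u/2)\cos(tu)\,du-\frac2{1+4t^2}\ \ge\ \frac{2\sin(tL)}t-0.04-\frac2{1+4t^2},$$
because $4\sinh(L/2)-2L<0.04$. We bound the right side in three ranges.

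- For $0\le t\le1$ it is at least $2\sin L-2.04\ge-0.67$.
- For $1\le t\le4$ we have $tL<\pi$, so it is at least $-0.44$.
- For $t\ge4$ it is at least $-0.58$.

Since $2p<1.37$, we obtain $\mathrm{Id}+Q\ge0.08\,\mathrm{Id}$ on $L_2(0,\infty)$.

Identify sequences with functions constant on the intervals $[k,k+1)$, $k>N$. Then $\Gamma-\mathrm{Id}$ is given by a step kernel $Q_N(x,z)$. Fix a small $\zeta>0$. By (3.5) and (3.6), for large $N$ and $N<k<j$,
$$\Gamma_{kj}=\delta_k\ \text{ if }k/j\ge\xi+\zeta,\qquad\Gamma_{kj}=-\delta_j\ \text{ if }k/j\le\xi-\zeta.$$
Thus, for large $N$ and $N+1\le x<z$, we have $|Q_N-Q|\le\zeta/z$ unless $x/z$ is within $2\zeta$ of $\xi$ or of $1$. On that exceptional set, (3.4) gives $|Q_N-Q|\le C/z$.

Schur's test with the function $x^{-1/2}$ shows that $Q_N-Q$ has norm $O(\zeta)$ on $L_2(N+1,\infty)$. It remains to take $\zeta$ small. $\square$

*Proof of Theorem 3.1.* By Lemma 3.1 there are unit vectors $\psi_k$ with Gram matrix $\Gamma$. The series defining $v_n$ converge, because $\Gamma$ is bounded and $p>1/2$.

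For $n\ge k$, telescoping gives
$$\langle v_n,\psi_k\rangle=-F(k,n)\in[-\mu_{n+1},0]. \tag{3.7}$$
In particular $v_k\perp\psi_k$, which proves (3.2). For $n<k$ it follows that
$$\langle v_n,\psi_k\rangle=\mu_k+\sum_{n<j<k}\mu_j\Gamma_{jk}.$$
By (3.4), this is at most $\mu_k+\sum_{n<j<k}\mu_j\delta_j=\mu_{n+1}$, with equality when $k=n+1$. It is at least $-k\delta_k\mu_{n+1}\ge-\mu_{n+1}$. This proves (3.1).

For $N\le k\le n$, (3.7) gives
$$\langle v_k,v_n\rangle=R_n+\sum_{j=1}^k\mu_jF(j,n),\qquad R_n:=\sum_{j>n}\mu_j^2-\sum_{j=1}^n\mu_jF(j,n). \tag{3.8}$$
The numbers $R_n$ do not depend on $N$. By (3.5), (3.6) and comparison of monotone sums with integrals,
$$R_n=n^{1-2p}\Big(\frac1{2p-1}-J\Big)+O(n^{-p}),\qquad J:=\int_0^1x^{-p}\min(1,\chi(x))\,dx.$$
Split the integral at $\xi$, and put $\sigma:=\xi^{c_*}=1-\xi^2$. Since $c_*=\xi p$ and $2p-1=(1-\xi)p$,
$$p\xi J=\sigma+\frac\sigma\xi-1-\frac{\sigma^2/\xi-1}{1-\xi}=\frac\xi{1-\xi}.$$
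Thus $J=1/(2p-1)$, and $|R_n|\le C\mu_{n+1}$.

By (3.6), the sum $\sum_{j\le k}\mu_jF(j,n)$ lies between $s_{\lfloor N/4\rfloor}\mu_{n+1}$ and $s_k\mu_{n+1}$. For large $N$ we therefore have
$$0\le\langle v_k,v_n\rangle\le2s_k\mu_{n+1}.$$
This is (3.3), since $s_k\mu_{k+1}\asymp\|v_k\|^2$. $\square$

*Proof of Theorem 1.1(b) for $c=0$.* Let $z$ be a unit vector orthogonal to all $\psi_k$. Form a dictionary, in its closed span, from the $\pm\psi_k$ and the normalizations of the four vectors $\pm v_N\pm Az$. Then $\|v_N\|_{A_1}<\infty$. For large $A$, (3.1) and (3.3) show that $f_m=v_{N+m}$ is a realization of the PGA. Rescale $v_N$ and use (3.2). $\square$

## 4. Lower estimates for the GAWR and the XGAR

For $c>c_*$ a classical example suffices. Take orthonormal vectors $e,z_1,z_2,\dots$ and the dictionary $\{\pm(e-z_i)/\sqrt2\}$. The element $e/\sqrt2$ lies in $A_1(\mathcal D)$, and realizations of both algorithms exist. Every $m$-term approximant has squared error at least $1/(2m+2)$.

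From now on $0<c\le c_*$. By (2.1), relaxation keeps adding multiples of $f$ to the rescaled residual. We arrange that removing them leaves errors in new orthogonal directions. These errors are collected in batches, and each batch becomes the starting point of a new copy of the trajectory of Theorem 3.1. One copy gives the bound $m^{-\alpha-c}$. At $c=c_*$ the copies together give the logarithm.

*Proof of Theorem 1.1(b) for $0<c\le c_*$.* The proof has four parts.

**I. Construction.** Take orthonormal vectors $e,e',z_1,z_2,\dots$. Take also separable infinite-dimensional spaces $Y_0,Y_1,\dots$, orthogonal to these vectors and to each other. Put
$$f:=e+e',\qquad g_i:=\kappa e-\eta z_i,\qquad\kappa:=\sqrt{1-\eta^2}\ge\tfrac12,\qquad\theta_l:=2^{-l-2},$$
where $\eta>0$ is small and will be chosen in part II.

We define a sequence (2.1), with $h_0=f$, in consecutive *epochs* $l=0,1,2,\dots$. At step $n$ the *test vector* is $h_{n-1}$ for the GAWR and $h_{n-1}+\iota_nf$ for the XGAR. The *value* of a vector is its inner product with the test vector. The *candidates* are:

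- the vector $e'$;
- the first vector $g_i$ not yet used;
- the next vector of each copy already launched, as described below.

During epoch $l$ we choose a candidate of largest value as $\varphi_n$, provided that this value exceeds $\theta_l$. When no value exceeds $\theta_l$, the epoch ends. An epoch may be empty. Let $T_l$ be the number of steps made by the end of epoch $l$.

Let $B_l$ be the set of indices $i$ for which $g_i$ is used in epoch $l$, and let $u_i$ be the coefficient $\ell_n$ with which it is used. These steps leave the vector
$$W_l:=\eta\sum_{i\in B_l}u_iz_i$$
in the residual. If $B_l\ne\emptyset$, we *launch copy $l$* at the end of the epoch. This means that we choose an integer $n_l\ge N$, put $A_l:=\|W_l\|/\|v_{n_l}\|$, and take a linear isometry $J_l$ of the space of Theorem 3.1 into
$$H_l:=\mathbb RW_l\oplus Y_l,\qquad\text{with } A_lJ_lv_{n_l}=W_l.$$
The spaces $H_l$ are orthogonal to each other and to $f$.

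When copy $l$ is in *state* $j\ge n_l$, its contribution to the residual is $A_lJ_lv_j$, and its next vector is $J_l\psi_{j+1}$. By (3.1), that vector has value $A_l\mu_{j+1}$, and choosing it moves the copy to state $j+1$. The integer $n_l$ will be chosen so that
$$\nu_l:=A_l\mu_{n_l+1}\le\theta_l. \tag{4.1}$$

Write $x,x'$ for the coordinates of the residual along $e,e'$. At step $n$ both first increase by $\iota_n$. Choosing $e'$ then sets $x'$ to zero, and choosing $g_i$ multiplies $x$ by $\eta^2$. Thus $x>0$ and $x'\ge0$ at all times. Also $B_0\ne\emptyset$, since $g_1$ has value at least $1/2$ until it is used.

Every epoch is finite. Indeed, the copies launched earlier offer only finitely many steps of value above $\theta_l$. Every other step of the epoch removes at least $\theta_l/2$ from $x+x'$, whereas the total supply up to time $n$ is $2I_n=o(n)$. Finally, copy $0$ always offers a positive value, so $T_l\to\infty$.

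**II. Choice of the parameters.** We claim that
$$\theta_l<u_i\le C_2\theta_l\qquad(i\in B_l), \tag{4.2}$$
where $C_2$ depends only on $\mathbf r$, provided that (4.1) holds for the earlier copies. The lower bound holds because $u_i$ is at least the value of $g_i$.

For the upper bound, note that $x,x'\le2\theta_{l-1}$ at the end of epoch $l-1$. One of these two coordinates was not reduced at step $T_{l-1}$, so $\iota_{T_{l-1}}\le2\theta_{l-1}$. Since $\iota_n\asymp n^{c-1}$, we get $\iota_n\le C\theta_l$ throughout epoch $l$. Also $x+x'\le8\theta_l$ at its start. Both facts are clear for $l=0$ too.

In epoch $l$ the copies offer values at most $2\theta_l$. If $x+x'>8\theta_l$ before a step, then one of the other two candidates has value at least $(x+x')/4>2\theta_l$. In that case the step removes at least $(x+x')/8$ from $x+x'$. So in all cases the new value of $x+x'$ is at most
$$\max\big(8\theta_l,\tfrac78(x+x')\big)+2\iota_n.$$
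Hence $x+x'\le C\theta_l$ throughout the epoch. Since $u_i\le x+\iota_n$, this proves (4.2).

Now fix $\eta$ so small that
$$2C_1C_2\eta^2\le1,\qquad2C_1C_2\eta<\mu_{N+1}/\|v_N\|.$$
If $B_l\ne\emptyset$, then $\|W_l\|\ge\eta\theta_l$. So the sequence $\|W_l\|\mu_{n+1}/\|v_n\|$, $n\ge N$, starts above $2C_1C_2\eta^2\theta_l$. It tends to zero, and each term is at least half the preceding one. We can therefore choose $n_l$ with
$$C_1C_2\eta^2\theta_l\le\nu_l\le2C_1C_2\eta^2\theta_l. \tag{4.3}$$
This gives (4.1) and completes the construction.

**III. The sequence is a realization.** Let $\mathcal D$ consist of $\pm e'$, all $\pm g_i$, and all $\pm J_l\psi_k$ with $k>n_l$. Let $H$ be its closed span. The averages of the $g_i$ converge to $\kappa e$, so $f/3\in A_1(\mathcal D)$.

Consider a step of epoch $l$, and let $\rho>\theta_l$ be the value of the chosen candidate. We check that every element of $\mathcal D$ has value at most $\rho$ in modulus.

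- *The vector $e'$ and the unused $g_i$.* Their values are nonnegative and equal to values of candidates.

- *The vectors of copies already launched.* Use (3.1).

- *The vectors of copy $l$.* The projection onto $H_l$ of a partial sum of $W_l$ is $tW_l$ with $0\le t\le1$. So their values have modulus at most $\nu_l\le\theta_l$. The vectors of later copies have value zero.

- *The vectors $g_i$ already used.* Let $h$ be the test vector. The value of $g_i$ is $\kappa\langle h,e\rangle-\eta\langle h,z_i\rangle$, and the first term lies in $[0,\rho]$. It suffices to show that $\eta\langle h,z_i\rangle\in[0,\rho]$. If $i\in B_l$, this number is $\eta^2u_i\le\theta_l$. Suppose that $i\in B_k$ with $k<l$, and that copy $k$ is in state $j$. The projection of $z_i$ onto $H_k$ is $\eta u_iW_k/\|W_k\|^2$. By (3.3), (4.2) and (4.3),
$$0\le\eta\langle h,z_i\rangle=\eta^2u_i\frac{\langle v_{n_k},v_j\rangle}{\|v_{n_k}\|^2}\le\nu_k\frac{\mu_{j+1}}{\mu_{n_k+1}}=A_k\mu_{j+1}\le\rho.$$

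Thus $f_n=h_n/I_n$ is a realization of the algorithm.

**IV. The size of the residual.** Constants may now depend on $\eta$, which depends only on $\mathbf r$. Put
$$k_l:=|B_l|,\qquad S_l:=\sum_{i\le l}k_i\theta_i^{1/p}\ge S_0>0.$$
By (4.2), $\|W_i\|^2\asymp k_i\theta_i^2$. Also $\mu_{n+1}/\|v_n\|\asymp n^{-1/2}$. So for $k_i\ge1$, (4.3) gives
$$n_i\asymp k_i,\qquad A_i\asymp\theta_ik_i^p. \tag{4.4}$$

At the end of epoch $l$, a copy $i\le l$ is in a state $j$ with $A_i\mu_{j+1}\le\theta_l$. Hence $j\gtrsim k_i(\theta_i/\theta_l)^{1/p}$. The number of steps spent on its batch and on the copy itself is $k_i+j-n_i$, which is $\gtrsim j$ by (4.4). Summing over $i$, we get
$$T_l\gtrsim S_l\theta_l^{-1/p}. \tag{4.5}$$

Let $T_l\le m\le T_{l+1}$. At time $m$, a copy $i\le l$ is in a state $j$ with either $j=n_i$ or $A_i\mu_j>\theta_{l+1}$. In both cases $j\lesssim k_i(\theta_i/\theta_l)^{1/p}$. By (3.2) and (4.4),
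$$A_i^2\|v_j\|^2\gtrsim k_i\theta_i^{1/p}\,\theta_l^{2\alpha/p}.$$
Summing these orthogonal contributions and using (4.5), we obtain
$$\|h_m\|^2\gtrsim S_l\theta_l^{2\alpha/p}\gtrsim S_l^{2p}m^{-2\alpha}. \tag{4.6}$$
Since $S_l\ge S_0$ and $I_m\asymp m^c$, this gives $\|f_m\|\gtrsim m^{-\alpha-c}$. The finitely many $m<T_0$ affect only the constant, because $x>0$.

Finally let $c=c_*=1-p$. At time $T_l$ the coordinate $x\le2\theta_l$ equals $I_{T_l}$ minus $\kappa$ times the sum of the coefficients $u_i$ used so far. By (4.2) and $k_0\ge1$,
$$T_l^{1-p}\asymp I_{T_l}\lesssim\sum_{i\le l}k_i\theta_i.$$
Multiply by $\theta_l^{1/p-1}$, use (4.5), and sum over $l\le n$:
$$\Sigma_n:=\sum_{l\le n}S_l^{1-p}\lesssim\sum_{i\le n}k_i\theta_i\sum_{l\ge i}\theta_l^{1/p-1}\lesssim S_n.$$
By concavity,
$$\Sigma_n^p-\Sigma_{n-1}^p\ge p\,\Sigma_n^{p-1}S_n^{1-p}\gtrsim1.$$
Hence $S_n^p\gtrsim\Sigma_n^p\gtrsim n+1$.

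If $l\ge\frac p2\log_2m$, the second bound in (4.6) gives $\|h_m\|\gtrsim m^{-\alpha}\ln(m+1)$. Otherwise the first bound gives $\|h_m\|\gtrsim m^{-\alpha/2}$, which is stronger. Dividing by $I_m\asymp m^{c_*}$, we obtain
$$\|f_m\|\gtrsim m^{-1/2}\ln(m+1).$$
Replacing $f$ by $f/3$ completes the proof. $\square$

*End of the proof of Theorem 1.2.* For $f\in A_1(\mathcal D)$ we have $K(f,u)\le u$, so (1.3) implies $\|f_m\|=O(m^{-\beta})$. By Theorem 1.1(b), this fails if $\beta>\alpha+c$. It also fails if $\beta=1/2$ and $c=c_*$. Since $K(f,u)/u$ is nonincreasing, (1.3) with $\beta=1/2$ is exactly (1.2). So (1.2) holds precisely when $c>c_*$. $\square$

## 5. Discussion

The results above join two lines of work that have developed separately.

The first concerns relaxation. The rate $m^{-1/2}$ for relaxed greedy approximation goes back to Jones [J] and Barron [B]. The combination of prescribed relaxation with a free coefficient, and the estimate (1.2), are due to Barron, Cohen, Dahmen and DeVore [BCDD]. Temlyakov [T1] treated the sequence $\mathbf r$ as a parameter. He proved convergence in uniformly smooth Banach spaces whenever $r_k\to0$ and $\sum r_k=\infty$, and obtained rates for $r_k=2/(k+2)$; see also the survey [T2].

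Proposition 2.1 is only a reformulation of those arguments. For $c<1/2$ its proof yields the exponent $c$, which suggests a threshold at $1/2$. Theorem 1.1 shows that the true threshold is lower, because the effects of relaxation and of the pure greedy step add. The recent paper [BG] studies relaxation of size $k^{-a}$ for a different algorithm, in which the coefficient of the new element is prescribed as well.

The second line concerns the PGA. Its exponent was bounded below by $1/6$ in [DT], by $11/62$ in [KT], and by $\alpha$ in [S]. In terms of $\gamma$, equation (1.1) is Sil'nichenko's equation
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma.$$
The comparison of residuals at two times comes from this work. Lemma 2.1 adds a source term and follows its effect with no loss in the exponent. Order optimality of the PGA on certain classes wider than $A_1(\mathcal D)$ was found by Livshitz [L1].

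Slowly converging examples for the PGA were built in [LT], [L2] and [KS]. The last of these gives, for each $\alpha'>\alpha$, an example with error at least a constant times $m^{-\alpha'}$. We took from these papers the idea of prescribing a trajectory with power decay and building the dictionary around it. The explicit Gram matrix of Section 3 reaches the exponent $\alpha$ itself and supplies (3.3), on which Section 4 rests.

Our results have three limitations. The examples of Sections 3 and 4 contain ties, and the lower estimates concern a suitable realization. We do not decide whether (1.3) holds at the endpoint $\beta=\alpha+c<1/2$. Finally, the proofs use the Hilbert structure and exact greedy steps, so they do not determine the critical strength for $t<1$ or in $L_q$, $q\ne2$.
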